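\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Edgeworth expansions of every order for Posterior Bootstrap with applications to models of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Edgeworth expansions of every order, in total variation, for Posterior Bootstrap, the version of Weighted Likelihood Bootstrap in which the prior acts as a penalty. The known expansion has one correction term and requires the dimension $d$ to be fixed. For possibly misspecified regression models with a strictly concave objective, we show that a polynomial correction of degree $3k$ leaves an error of at most $C(d/n^{1/2})^{k+1}$, where $C$ depends on neither $d$ nor the sample size $n$. A matching lower bound for logistic regression shows that this rate is optimal for every $k$, and that the condition $d^2/n\to0$ cannot be weakened. For general models of fixed dimension we obtain an error $o_P(n^{-k/2})$ from $k+2$ derivatives, without assuming that these are linearly independent.
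\end{abstract}

\section{Introduction}
\subsection{Model misspecification and Posterior Bootstrap}
When a parametric model is wrong, the Bayesian posterior usually has the wrong spread \citep{kv}. Weighted Likelihood Bootstrap \citep{nr} avoids this problem, because its limiting covariance is the sandwich matrix \citep{lhw}. \citet{pompe} studied Posterior Bootstrap, which adds the prior to this method as a penalty. Write $\ell_i(\theta)=\ell(x_i,\theta)$ for the log likelihood of observation $x_i$ at $\theta\in\Theta\subseteq\R^d$. A draw from Posterior Bootstrap is
\begin{equation}\label{eq:pb}
\tilde\theta=\argmax_{\theta\in\Theta}L_w(\theta),\qquad L_w(\theta)=\sum_{i=1}^n w_i\ell_i(\theta)+\rho(\theta).
\end{equation}
The weights $w_i$ are independent of the data and of each other, and by default follow the $\mathrm{Exp}(1)$ distribution. For a prior $\pi$ the penalty is $\rho=w_0\log\pi$, or a coordinatewise version of it. We take $\tilde\theta$ to be measurable, and give it an arbitrary value if there is no maximizer.

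A fixed prior has no effect on the normal limit of $\tilde\theta$, so its role must be read from an Edgeworth expansion. Theorem~2 of \citet{pompe} gives the first correction term, for fixed $d$, with error $o(n^{-1/2})$. It does not say how large the error is for given $n$ and $d$, or how many parameters a model may have before the expansion fails.

In this paper we answer both questions for regression models, and we do so at every order. Our main result, Theorem~\ref{thm:growing}, bounds the total variation error of an expansion of degree $3k$ by a constant times $(d/n^{1/2})^{k+1}$. Theorem~\ref{thm:lower} gives a matching lower bound, valid for every polynomial correction of that degree. Theorem~\ref{thm:fixed} covers general models of fixed dimension.

\subsection{Known results on weighted bootstrap methods}
The closest result after \citet{pompe} that we know of is Theorem~3 of \citet{dbp}, which extends the expansion to survey sampling, again with one correction term and fixed $d$. Second order theory for other weighted bootstraps in fixed dimension can be found in \citet{weng}, \citet{bb}, \citet{dl} and \citet{dd}. For growing $d$, \citet{sz} and \citet{cd} prove Gaussian and bootstrap approximations for likelihood ratios and for estimators in generalized linear models. \citet{zhilova} and \citet{koike} obtain higher order results for sums, over balls, half-spaces or rectangles. To our knowledge, no total variation expansion of \eqref{eq:pb} with growing $d$ is available, even when $\rho=0$.

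More is known about the Bayesian posterior. Its normal approximation has error of order $d/n^{1/2}$, which a skew correction reduces to $d^2/n$ \citep{kat}, and \citet{kk} construct approximations of every order. These arguments start from the formula for the posterior density, whereas the distribution of $\tilde\theta$ is defined only through an optimization problem.

Our proofs borrow several ideas. Replacing an estimator by a polynomial in sums is the method of \citet{bg}, who obtained expansions of every order for sampling distributions in fixed dimension. Expansions for smooth test functions by Stein's method are due to \citet{barbour}. Passing from smooth test functions to total variation by splitting and integration by parts follows \citet{bc} and \citet{bcp}. Exact Hermite moments are used as coefficients by \citet{mps} and \citet{man}, for scalar polynomials of Gaussian variables. We add estimates that are uniform in $d$, and a perturbation of the weights that turns an approximate solution of the estimating equation into an exact one.

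\subsection{Edgeworth expansions in total variation}
Let $\hat\theta$ be the maximum likelihood estimator, and put
\[
I_n=\frac1n\sum_{i=1}^n\nabla\ell_i(\hat\theta)\nabla\ell_i(\hat\theta)^T,\qquad
J_n=-\frac1n\sum_{i=1}^n\nabla^2\ell_i(\hat\theta),\qquad
Y=n^{1/2}I_n^{-1/2}J_n(\tilde\theta-\hat\theta).
\]
The population versions of these matrices at $\theta$ are $I(\theta)$ and $J(\theta)$. The symbols $E$, $\pr$ and $\law$ refer to the weights, conditionally on the data, while $E^*$, $P^*$, $O_P$ and $o_P$ refer to the data. We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a tensor, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, $\|\cdot\|_\op$ for the operator norm of a multilinear map, and $\Id$ for the identity matrix.

Let $\phi$ be the standard normal density on $\R^d$, and let $H_r=(-1)^r\nabla^r\phi/\phi$ be the Hermite tensors. We approximate $\law(Y)$ by signed measures with density $Q\phi$, where $Q$ is a polynomial. The error is measured by $\|\mu\|_\TV=\sup_{|f|\le1}|\int f\,\mathrm d\mu|$, which is the $L^1$ distance when both measures have densities.

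\section{Expansions of every order in fixed dimension}
\subsection{Construction of the expansion}\label{sec:construction}
The construction is the same whether or not $d$ grows. Fix $k\ge1$, let $\theta(y)=\hat\theta+n^{-1/2}J_n^{-1}I_n^{1/2}y$, and define
\begin{equation}\label{eq:psi}
\psi_i(y)=(nI_n)^{-1/2}\nabla\ell_i\{\theta(y)\},\qquad
\psi_0(y)=(nI_n)^{-1/2}\nabla\rho\{\theta(y)\},\qquad u_i=\psi_i(0).
\end{equation}
Sums over $i$ run from $1$ to $n$. By construction
\[
\sum_iu_i=0,\qquad \sum_iu_iu_i^T=\Id,\qquad \sum_i\nabla\psi_i(0)=-\Id .
\]
Stationary points of $L_w$ correspond to zeros of $\Psi(y,w)=\sum_iw_i\psi_i(y)+\psi_0(y)$. Let $\psi_{i,j}$ be the homogeneous term of degree $j$ in the Taylor expansion of $\psi_i$ at $0$. With $\xi_i=w_i-1$, put
\[
S=\sum_i\xi_iu_i,\qquad
F_j(y)=\sum_i\psi_{i,j+1}(y)+\sum_i\xi_i\psi_{i,j}(y)+\psi_{0,j-1}(y).
\]
Formally, the equation $\Psi=0$ reads $y=S+F_1(y)+F_2(y)+\cdots$, where $F_j$ carries a factor $n^{-j/2}$. Define $R_j$ recursively as the coefficient of $t^j$ in
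\[
\sum_{l=1}^jt^lF_l(S+tR_1+\cdots+t^{j-1}R_{j-1}),
\]
and set
\begin{equation}\label{eq:Q}
Y_k=S+R_1+\cdots+R_k,\qquad
Q_k(y)=1+\sum_{r=1}^{3k}\frac1{r!}\big\langle EH_r(Y_k),H_r(y)\big\rangle .
\end{equation}

Since $Y_k$ is a polynomial in the weights, these expectations are finite sums. Thus $Q_k$ is a polynomial in $y$ and $n^{-1/2}$. Its coefficients are determined by the cumulants of the weights, the derivatives of $\rho$ at $\hat\theta$, and empirical moments of the first $k+2$ derivatives of $\ell$ at $\hat\theta$. If $d$ is fixed and these quantities are bounded, deleting the powers beyond $n^{-k/2}$ gives an Edgeworth series in the usual form.

The case $k=1$ is the second order expansion, and we shall simplify it to
\begin{equation}\label{eq:second}
\bar Q_1(y)=1+\kappa_1^Ty+\tfrac16\langle\kappa_3,H_3(y)\rangle .
\end{equation}
To define the coefficients, evaluate all derivatives at $\hat\theta$ and let $\mu_n=n^{-1}\sum_i\nabla^3\ell_i$ and $\gamma=E\xi_1^3$. For $v\in\R^d$ put $a=I_n^{-1/2}v$ and $b=J_n^{-1}I_n^{1/2}v$. With square brackets denoting contraction, the vector $\kappa_1$ and the symmetric tensor $\kappa_3$ are given by
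\begin{align*}
n^{1/2}\kappa_1&=I_n^{-1/2}\Big\{\nabla\rho+\frac12\mu_n[J_n^{-1}I_nJ_n^{-1}]+\frac1n\sum_i\nabla^2\ell_iJ_n^{-1}\nabla\ell_i\Big\},\\
n^{1/2}\kappa_3[v,v,v]&=\frac\gamma n\sum_i(a^T\nabla\ell_i)^3+3\mu_n[a,b,b]+\frac6n\sum_i(a^T\nabla\ell_i)(a^T\nabla^2\ell_i\,b).
\end{align*}

\subsection{Asymptotic results}
In this section $d$ is fixed and $x_1,\ldots,x_n$ are independent with a common distribution, which need not belong to the model. The pseudo-true parameter is $\theta^*$, and suprema over $\theta$ are assumed measurable.

\begin{assumption}[Log likelihood]\label{a:lik}
The function $\ell$ is measurable and bounded above, and $E^*|\ell_1(\theta^*)|^a<\infty$ for some $a>1$.
\end{assumption}

\begin{assumption}[Identifiability]\label{a:id}
For each $\delta>0$ there is $c>0$ such that, with probability tending to one, $\sum_i\{\ell_i(\theta)-\ell_i(\theta^*)\}\le-cn$ for all $\theta$ with $|\theta-\theta^*|\ge\delta$.
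\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
On an open ball $B\subseteq\Theta$ centred at $\theta^*$, the function $\ell(x,\cdot)$ has $k+2$ continuous derivatives, with $|\nabla^r\ell(x,\theta)|\le G_r(x)$. The moments $E^*G_1^4$, $E^*G_r^2$ for $2\le r\le k+1$, and $E^*G_{k+2}$ are finite.
\end{assumption}

\begin{assumption}[Information matrices]\label{a:info}
$I(\theta^*)$ and $J(\theta^*)$ are positive definite.
\end{assumption}

\begin{assumption}[Weights]\label{a:w}
The weights are identically distributed and non-negative, with mean $1$, variance $1$ and all moments finite. On some interval their distribution is bounded below by a positive multiple of Lebesgue measure.
\end{assumption}

\begin{assumption}[Penalty]\label{a:pen}
The penalty may depend on the data. It has $k+2$ continuous derivatives, which are $O_P(1)$ uniformly on $B$, and $\sup_\Theta\rho-\rho(\theta^*)=O_P(1)$.
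\end{assumption}

For $k=1$ these conditions are weaker than those of \citet{pompe} in three respects. The Hessian needs two moments instead of four. The penalty may depend on the data, as the recommended choice of $w_0$ in that paper does. The first and second derivatives of $\ell$ need not be linearly independent, a condition that fails in every canonical exponential family with $d\ge2$. In the other direction, we take $a>1$ instead of $a=1$, and we require non-negativity and a local lower bound for the weights instead of a continuous distribution.

\begin{thm}\label{thm:fixed}
Let $k\ge1$ and suppose Assumptions \ref{a:lik}--\ref{a:pen} hold. Then
\[
\|\law(Y)-Q_k\phi\|_\TV=o_P(n^{-k/2}).
\]
For $k=1$ the same holds with $\bar Q_1$ in place of $Q_1$.
\end{thm}

The proof has two parts. We first expand the distribution of the polynomial $Y_k$. We then use the linearity of $\Psi$ in $w$ to construct weights $w'$, with almost the same distribution as $w$, for which $\Psi\{Y_k(w),w'\}=0$ with high probability. The draw of Posterior Bootstrap with weights $w'$ is then exactly $\theta\{Y_k(w)\}$. Appendix~\ref{app:general} gives this argument in general form, and Appendix~\ref{app:fixed} checks its conditions.

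\begin{remark}
Replacing averages by their limits in \eqref{eq:second} recovers the expansion in Theorem~2 of \citet{pompe}, and identifies the cubic polynomial left unspecified there for $d>1$. Suppose that the second and third Bartlett identities hold, that $\gamma=2$, and that the coordinates are chosen so that $I(\theta^*)=\Id$. Then $n^{1/2}\kappa_3$ tends to $\mu=E^*\nabla^3\ell_1(\theta^*)$, and the correction term becomes
\[
n^{-1/2}\big[\{\nabla\rho(\theta^*)+\beta\}^Ty+\mu[y,y,y]/6\big],\qquad \beta=E^*\{\nabla^2\ell_1(\theta^*)\nabla\ell_1(\theta^*)\}.
\]
Hence $\beta$ acts as the log gradient of an implicit prior. It is the vector that defines the maximum likelihood prior of \citet{hartigan}. For $d=1$ Jeffreys prior has log gradient $\beta+E^*\{\nabla\ell_1(\theta^*)\}^3/2$. The agreement with Jeffreys prior stated in Proposition~2 of \citet{pompe} therefore requires the third moment of the score to vanish.
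\end{remark}

\section{Extending the expansions to growing dimension}
\subsection{A non-asymptotic bound}
We now take $\Theta=\R^d$ and consider regression models of the form
\begin{equation}\label{eq:reg}
\ell_i(\theta)=\lambda_i(X_i^T\theta),\qquad X_i\in\R^{d\times q},
\end{equation}
where the number $q$ of linear predictors is fixed and the function $\lambda_i$ depends on the $i$th response. Generalized linear models have $q=1$, and location-scale regression has $q=2$. Every model of fixed dimension has this form, with $q=d$ and $X_i=\Id$. We allow $\lambda_i$ and $\rho$ to take the value $-\infty$.

The following conditions, in which $\Lambda\ge1$, concern the observed data only. No sampling mechanism is assumed.

\begin{assumption}[Design and smoothness]\label{a:design}
Within distance $1/\Lambda$ of $X_i^T\hat\theta$, the derivatives of $\lambda_i$ of orders $1,\ldots,k+3$ are continuous and bounded in norm by a number $M_i\ge1$. Moreover,
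\[
I_n\succeq\Lambda^{-1}\Id,\quad J_n\succeq\Lambda^{-1}\Id,\quad
\frac1n\sum_iM_i^2X_iX_i^T\preceq\Lambda\Id,\quad
\frac1n\sum_i(M_i|X_i|)^{2k+4}\le\Lambda d^{k+2}.
\]
\end{assumption}

\begin{assumption}[Penalty]\label{a:pen2}
Within distance $1/\Lambda$ of $\hat\theta$, the penalty has $k+2$ continuous derivatives, with $\|\nabla^j\rho\|_\op\le\Lambda d^{(j+1)/2}$ for $1\le j\le k+2$.
\end{assumption}

Let $\alpha_n$ be the probability that $L_w$ has a stationary point other than $\tilde\theta$ in the set
\begin{equation}\label{eq:region}
\big\{\theta:\ |\theta-\hat\theta|\le1/(4\Lambda),\ \max_i|X_i^T(\theta-\hat\theta)|\le1/(4\Lambda)\big\}.
\end{equation}

\begin{thm}\label{thm:growing}
Consider model \eqref{eq:reg} with $\mathrm{Exp}(1)$ weights and $d^2\le n$. Let $k\ge1$ and suppose Assumptions \ref{a:design} and \ref{a:pen2} hold. If each $\lambda_i$ is strictly concave and $\rho$ is concave, then
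\begin{equation}\label{eq:main}
\|\law(Y)-Q_k\phi\|_\TV\le C\Big(\frac d{n^{1/2}}\Big)^{k+1},
\end{equation}
where $C$ depends only on $k$, $q$ and $\Lambda$. For $k=1$ the same holds with $\bar Q_1$ in place of $Q_1$. Without the concavity conditions, both statements hold with $2\alpha_n$ added to the right-hand side.
\end{thm}

In particular, the second order expansion has error $O(d^2/n)$. The proof is in Appendix~\ref{app:growing}. We use the same two steps as for Theorem~\ref{thm:fixed}, and show that $R_j$ has size $(d/n^{1/2})^j$. Orthogonality inequalities replace the triangle inequality in the sums over observations, which avoids any further power of $d$ or logarithmic factor.

\subsection{Independent and identically distributed data}
The next result derives Assumptions \ref{a:design} and \ref{a:pen2} from conditions on a sampling distribution, which may change with $n$.

\begin{cor}\label{cor:iid}
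Let the pairs $(\lambda_i,X_i)$ be independent and identically distributed, with $\lambda_i$ strictly concave and $E^*\nabla\ell_1(\theta^*)=0$. Within distance $2/\Lambda$ of $X_i^T\theta^*$, let the derivatives of $\lambda_i$ of orders $1,\ldots,k+3$ be continuous and bounded by $M_i=M(\lambda_i,X_i)\ge1$. Suppose that $I(\theta^*),J(\theta^*)\succeq\Lambda^{-1}\Id$ and
\[
E^*(M_1^2X_1X_1^T)\preceq\Lambda\Id,\qquad E^*(M_1|X_1|)^{2k+4}\le\Lambda d^{k+2},\qquad \max_i|X_i|=o_P\{(n/d)^{1/2}\}.
\]
Let $\rho$ be concave and satisfy the conditions of Assumption~\ref{a:pen2} within distance $2/\Lambda$ of $\theta^*$. If $d^2/n\to0$ and the weights are $\mathrm{Exp}(1)$, the left-hand side of \eqref{eq:main} is $O_P\{(d/n^{1/2})^{k+1}\}$.
\end{cor}

\begin{proof}
By Chebyshev's inequality for the norm $|\cdot|$, the matrix $n^{-1}\sum_iM_i^2X_iX_i^T$ and the two empirical information matrices at $\theta^*$ are within $O_P(d/n^{1/2})$ of their means. Fix $t>0$. On the ball $|\theta-\theta^*|\le t(d/n)^{1/2}$ the linear predictors move uniformly by $o_P(1)$, so the empirical information matrices change by $o_P(1)$ in operator norm. The average score at $\theta^*$ has mean square at most $\Lambda d/n$. By concavity, $\hat\theta$ therefore lies in this ball with limiting probability as close to one as we wish, provided $t$ is large. Markov's inequality bounds the last average in Assumption~\ref{a:design}. Thus Theorem~\ref{thm:growing} applies, with a larger $\Lambda$, on events of arbitrarily high probability.
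\end{proof}

\section{Illustration: logistic regression and optimality of the rate}
In logistic regression $\lambda_i(z)=x_iz-\log(1+e^z)$ with $x_i\in\{0,1\}$, and $M_i$ can be taken constant. Suppose that the covariate vectors are sub-Gaussian uniformly in $d$ and that the two information matrices are bounded below. Then the conditions of Corollary~\ref{cor:iid} on the data hold whenever $d^2/n\to0$, whether or not the model is correct.

A one-way layout shows that this is the most one can ask for. Divide $n=md$ observations into $d$ groups of size $m$. Let $X_i=d^{1/2}e_a$ in group $a$, where $e_a$ is the $a$th coordinate vector, and take $\rho=0$. Suppose that the proportion $p_a$ of successes in each group lies in $[1/4,2/5]$. Then $I_n=J_n$ is diagonal with entries $p_a(1-p_a)$, and Assumptions \ref{a:design} and \ref{a:pen2} hold with $\Lambda$ depending only on $k$.

\begin{thm}\label{thm:lower}
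For each $k\ge1$ there are $c>0$ and $m_0$ such that, in this example, for all $d\ge k+1$ and $m\ge m_0$,
\[
\inf_P\|\law(Y)-P\phi\|_\TV\ge c\min\Big(1,\frac d{n^{1/2}}\Big)^{k+1}.
\]
The infimum is over all polynomials of degree at most $3k+2$, which may depend on the data.
\end{thm}

The rate in \eqref{eq:main} is therefore optimal at every order. In addition, no polynomial correction of bounded degree has vanishing error in this example unless $d^2/n\to0$. The proof is in Appendix~\ref{app:lower}.

\section{Limitations of the results}
Our constants are independent of $d$ only for exponential weights. For the other weights in Assumption~\ref{a:w}, one step of Lemma~\ref{lem:rough} introduces a dependence on $d$. Theorem~\ref{thm:growing} also uses the regression structure \eqref{eq:reg}. Proposition~\ref{prop:general} below applies to arbitrary models, but its conditions must then be checked separately. For objectives that are not concave, we control competing stationary points only in fixed dimension.

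Theorem~\ref{thm:lower} concerns polynomial corrections to a normal density. It does not exclude approximations of other kinds when $d^2$ exceeds $n$, such as those that \citet{kk} construct for Bayesian posteriors. Finally, our expansions describe the draws given the data. Statements on frequentist coverage would also need an expansion of the sampling distribution of $\hat\theta$.

\appendix
\section{A general expansion}\label{app:general}
\subsection{Summary and notation}
In this appendix the data are fixed and the weights satisfy Assumption~\ref{a:w}. We expand the distribution of $Y_k$ in Proposition~\ref{prop:poly}, and transfer the expansion to $Y$ in Proposition~\ref{prop:general}. Constants $C$ may depend on $k$, the distribution of the weights, the orders of the norms and derivatives involved, and the constants in the hypotheses. They do not depend on $n$ or on the parameters $\epsilon,\eta$ below. For exponential weights they do not depend on $d$. We fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.

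We represent the weights as $w_i=\omega(g_i,\zeta_i)$, where $g_i$ is standard normal in $\R^2$ and all the variables $g_i,\zeta_i$ are independent. For exponential weights we take $\omega=|g_i|^2/2$. In general, the distribution of the weights is a mixture with a uniform component, so we can take
\[
\zeta_i=(\iota_i,W_i'),\qquad \omega=\iota_i\{a_0+a_1\Phi(g_{i1})\}+(1-\iota_i)W_i'.
\]
Here $a_1>0$, $\Phi$ is the normal distribution function, $\iota_i$ is Bernoulli with positive mean, and $W_i'$ has all moments.

Let $D$ be the gradient in $g=(g_1,\ldots,g_n)$, let $D^*$ be its adjoint under the Gaussian measure, and let $\mathcal L=-D^*D$. Put $\|G\|_p=(E|G|^p)^{1/p}$ and $\|G\|_{m,p}=\sum_{a\le m}\|D^aG\|_p$, always with $2\le p<\infty$. We use Meyer's inequalities and the continuity of $D^*$ for Hilbert-valued functionals \citep[Section 1.5]{nualart}:
\begin{equation}\label{eq:meyer}
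\|G\|_{2m,p}\le C\|(1-\mathcal L)^mG\|_p,\qquad \|D^*G\|_{m,p}\le C\|G\|_{m+1,p}.
\end{equation}
Their constants depend only on $m$ and $p$. We apply them conditionally on $\zeta$ and then integrate.

Let $Z$ be standard normal in $\R^d$. The Ornstein--Uhlenbeck semigroup on $\R^d$ is
\[
P_tf(y)=Ef\{e^{-t}y+(1-e^{-2t})^{1/2}Z\}.
\]
It has generator $\mathcal Af=\mathrm{tr}\,\nabla^2f-y^T\nabla f$ and satisfies $\nabla^rP_tf=e^{-rt}P_t\nabla^rf$.

\subsection{Auxiliary results}
A \emph{form of length $s$} is a sum
\[
G=\sum_{i_1<\cdots<i_s}a_{i_1\ldots i_s}\prod_{l=1}^s\varphi_l(g_{i_l},\zeta_{i_l}).
\]
The coefficients lie in a Euclidean space, and $|a|^2$ is the sum of their squared norms. The real functions $\varphi_l$ are centred and smooth in $g$, and they and their derivatives have all moments.

\begin{lemma}\label{lem:forms}
A form satisfies $\|G\|_{m,p}\le C|a|$, where $C$ depends only on $m$, $p$ and the $\varphi_l$. A vector-valued polynomial $G$ of bounded degree in $\xi_1,\ldots,\xi_n$ satisfies $\|G\|_{m,p}\le C\|G\|_2$.
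\end{lemma}

\begin{proof}
Hilbert-valued martingale differences $\Delta_i$ satisfy $\|\sum_i\Delta_i\|_p^2\le C\sum_i\|\Delta_i\|_p^2$, by the inequalities of Burkholder and Minkowski. Grouping the terms of $G$ by $i_s$ and using induction on $s$ gives $\|G\|_p\le C|a|$. The functional $\mathcal LG$ is a sum of $s$ forms with the same coefficients, so \eqref{eq:meyer} gives the first claim. For the second, expand $G$ in products of the orthonormal polynomials of the $\xi_i$. This writes $G$ as an orthogonal sum of a bounded number of forms.
\end{proof}

For the rest of this appendix we suppose that, for some $0<\epsilon\le1$,
\begin{equation}\label{eq:C1}
\sum_i|u_i|^4\le C\epsilon^2,\qquad \|\nabla^mF_j(S)\|_2\le C\epsilon^j\quad(1\le j\le k,\ m\ge0).
\end{equation}
Consider the polynomial $\sum_{l\le k}t^lF_l(S+tR_1+\cdots+t^kR_k)$. Its coefficient of $t^j$ is a sum of terms $\nabla^mF_l(S)[R_{j_1},\ldots,R_{j_m}]/m!$ with $l+j_1+\cdots+j_m=j$, and equals $R_j$ if $j\le k$. Also, $F_l$ has total degree at most $l+1$ in $(y,\xi)$. By induction, $R_j$ has degree at most $j+1$ in $\xi$, and H\"older's inequality and Lemma~\ref{lem:forms} give
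\begin{equation}\label{eq:R}
\|R_j\|_{m,p}\le C\epsilon^j,\qquad \Big\|\sum_{j=1}^k\{F_j(Y_k)-R_j\}\Big\|_{m,p}\le C\epsilon^{k+1}.
\end{equation}

Let $U_r$ be the linear map that sends the $i$th coordinate vector of $\R^n$ to $u_i^{\otimes r}$, and let $V_r=\sum_iu_i^{\otimes r}$. We have $\|U_1\|_\op=1$, and $\sum_i|u_i|^r\le C\epsilon^{r/2}$ for $r\ge4$. Hence $|U_r|\le C\epsilon^{r/2}$ for $r\ge2$, and $|V_3|=|U_2U_1^T|\le C\epsilon$. It follows that
\begin{equation}\label{eq:U}
\|U_r\|_\op\le C\epsilon^{\lceil(r-1)/3\rceil}\quad(r\ge1),\qquad |V_r|\le C\epsilon^{\lceil r/3\rceil}\quad(r\ge3).
\end{equation}

Call an operator $\mathcal Df=\sum_r\langle c_r,\nabla^rf\rangle$ \emph{admissible} if it has bounded order and constant coefficients with $|c_r|\le C\epsilon^{\lceil r/3\rceil}$. Sums and compositions of admissible operators are admissible. Put $K=3k+1$. For smooth $f$ whose derivative of each order $r\ge K$ is bounded, let $[f]_N=\max_{K\le r\le N}\sup_y|\nabla^rf(y)|$.

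\begin{lemma}\label{lem:smooth}
There are an integer $N$, depending only on $k$, and an admissible $\mathcal D$ such that, for all such $f$,
\[
|Ef(Y_k)-E\mathcal Df(Z)|\le C\epsilon^K[f]_N .
\]
\end{lemma}

\begin{proof}
Call an error negligible if it has a bound of this type, and put $M=2K$.

\emph{Step 1: a one-dimensional identity.} For each polynomial $P$ there are constants $b_r$, with $b_0=EP(\xi_1)$, and a finite signed measure $\nu$ with all absolute moments finite, such that
\begin{equation}\label{eq:one}
E\{P(\xi_1)\varphi(\xi_1)\}=\sum_{r<M}b_rE\varphi^{(r)}(\xi_1)+\int\varphi^{(M)}\,\mathrm d\nu
\end{equation}
for every smooth $\varphi$ whose derivatives have polynomial growth. Indeed, if a signed measure $\nu_0$ has mass $b$ and all moments, then $\int\varphi\,\mathrm d\nu_0=bE\varphi(\xi_1)+\int\varphi'\,\mathrm d\nu_1$. Here $\nu_1$ has density $x\mapsto\nu_0(x,\infty)-b\,\pr(\xi_1>x)$ and again has all moments. Iterating gives \eqref{eq:one}. For $P(x)=x$ we have $b_0=0$ and $b_1=1$.

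\emph{Step 2: from $Y_k$ to $S$.} Expand $f(Y_k)$ around $S$ to order $K-1$. By \eqref{eq:R} the remainder is negligible. Apart from $Ef(S)$, we obtain terms $E\langle\nabla^mf(S),R_{j_1}\otimes\cdots\otimes R_{j_m}\rangle/m!$. Put $j=j_1+\cdots+j_m\ge m$. The tensor product has degree at most $2j$, so it is a sum of a bounded number of polynomial forms with length $s\le2j$ and $|a|\le C\epsilon^j$.

For each summand of such a form, apply \eqref{eq:one} in the variables $\xi_{i_1},\ldots,\xi_{i_s}$. The factors are centred, so $b_0=0$. We obtain a bounded linear combination of the sums
\begin{equation}\label{eq:terms}
\sum_{i_1<\cdots<i_s}\tilde E\big\langle\nabla^rf(S),\,a_{i_1\ldots i_s}\otimes u_{i_1}^{\otimes r_1}\otimes\cdots\otimes u_{i_s}^{\otimes r_s}\big\rangle,\qquad 1\le r_l\le M,\quad r=m+\sum_lr_l .
\end{equation}
Under $\tilde E$, the variable $\xi_{i_l}$ is integrated against a signed measure from \eqref{eq:one} if $l\in\mathcal I=\{l:r_l=M\}$. All other variables keep their distribution.

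If $\mathcal I$ is empty, \eqref{eq:terms} equals $E\langle\nabla^rf(S),c\rangle$ with $c=(U_{r_1}\otimes\cdots\otimes U_{r_s})a$. By \eqref{eq:U}, $|c|$ is at most $C$ times $\epsilon$ to the power $j+\sum_l\lceil(r_l-1)/3\rceil$. This power is at least $\lceil r/3\rceil$, because $r\le3j+\sum_l(r_l-1)$.

If $\mathcal I$ is not empty, fix the indices $i_l$ with $l\in\mathcal I$, which fixes $\tilde E$. Sum over the other indices using $\|U_{r_l}\|_\op\le C$, and then over the fixed ones using the Cauchy--Schwarz inequality. This bounds \eqref{eq:terms} by $C|a|\,|U_M|^{|\mathcal I|}\sup|\nabla^rf|$ with $r\ge K$, which is negligible. Hence $Ef(Y_k)-E\mathcal D_1f(S)$ is negligible for an admissible $\mathcal D_1$.

\emph{Step 3: from $S$ to $Z$.} We have $Ef(S)-Ef(Z)=-\int_0^\infty E\mathcal AP_tf(S)\,\mathrm dt$. Apply \eqref{eq:one} with $P(x)=x$ to each term of $\sum_iE\{\xi_iu_i^T\nabla P_tf(S)\}$. The second derivatives cancel the trace in $\mathcal A$, and the remainder is at most $Ce^{-t}\sum_i|u_i|^{M+1}\sup|\nabla^{M+1}f|$. So, up to a negligible error,
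\[
Ef(S)=Ef(Z)+E\mathcal Tf(S),\qquad
\mathcal Tf=\sum_{r=3}^Mb_{r-1}\int_0^\infty e^{-rt}P_t\langle V_r,\nabla^rf\rangle\,\mathrm dt .
\]
By \eqref{eq:U}, $\sup|\nabla^m\mathcal Tf|\le C\epsilon\max_{m+3\le r\le m+M}\sup|\nabla^rf|$. We may therefore iterate $K$ times, and $E\mathcal T^Kf(S)$ is negligible. Since $P_t$ preserves Gaussian integrals, $E\mathcal T^lf(Z)$ is a bounded linear combination of terms $E\langle V_{r_1}\otimes\cdots\otimes V_{r_l},\nabla^{r_1+\cdots+r_l}f(Z)\rangle$. Hence $Ef(S)-E\mathcal D_2f(Z)$ is negligible for an admissible $\mathcal D_2$. Take $\mathcal D=\mathcal D_2\mathcal D_1$.
\end{proof}

\begin{lemma}\label{lem:rough}
For each integer $M\ge1$, each $s>0$ and each $f\in C_c^\infty(\R^d)$ with $|f|\le1$,
\[
|E(1-P_s)^Mf(Y_k)|\le C(s^M+\epsilon^M).
\]
\end{lemma}

\begin{proof}
Let $v_i=D\xi_i/E|D\xi_i|^2$ and $\mathcal V=\sum_iv_iu_i^T$, a $2n\times d$ matrix. Put $\Omega_a=\|\sum_i|D^av_i|^2u_iu_i^T\|_\op$. Centring the $|D^av_i|^2$ and using Lemma~\ref{lem:forms} shows that $\|\Omega_a\|_p\le C$. The tensors $D^av_i$ for different $i$ occupy disjoint coordinates. Hence, for constant vectors $z\in\R^d$ and $x\in\R^{2n}$,
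\[
|D^a(\mathcal Vz)|^2\le\Omega_a|z|^2,\qquad |D^a(\mathcal V^Tx)|^2\le\Omega_a|x|^2 .
\]
The second bound follows by transposition if $a=0$, and from $|u_i|^2|D^av_i|^2\le\Omega_a$ if $a\ge1$. Multiplication by $\mathcal V$ or $\mathcal V^T$ is therefore bounded from the norm $\|\cdot\|_{m,2p}$ to the norm $\|\cdot\|_{m,p}$.

Put $R=Y_k-S$ and $\tau_i=\langle v_i,D\xi_i\rangle$, so that $E\tau_i=1$. Define
\[
\Gamma=(DY_k)\mathcal V=\Id+\sum_i(\tau_i-1)u_iu_i^T+(DR)\mathcal V,\qquad
\Upsilon=\sum_i(D^*v_i-\xi_i)u_i-R .
\]
Lemma~\ref{lem:forms} and \eqref{eq:R} give $\|\Gamma-\Id\|_{m,p}\le C\epsilon$. For exponential weights $v_i=g_i/2$ and $D^*v_i=\xi_i$, so $\Upsilon=-R$. For other weights Lemma~\ref{lem:forms} gives $\|\Upsilon\|_{m,p}\le Cd^{1/2}$. This is the only place in this appendix where $d$ enters a constant.

Call a smooth tensor-valued functional \emph{regular} if it vanishes where $|\Gamma-\Id|>1/2$ and each of its norms $\|\cdot\|_{m,p}$ is at most a constant. Where $|\Gamma-\Id|\le1/2$ we have $\|\Gamma^{-1}\|_\op\le2$, and the derivatives of $\Gamma^{-1}$ are bounded by products of derivatives of $\Gamma$. Thus multiplication by $\Gamma^{-1}$ preserves regularity. For regular $G$ and a smooth, possibly vector-valued $\varphi$ whose derivatives have polynomial growth, the chain rule gives
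\begin{equation}\label{eq:ibp}
E\langle\nabla\varphi(Y_k),G\rangle=E\langle\varphi(Y_k),D^*(\mathcal V\Gamma^{-1}G)\rangle .
\end{equation}
The functional $D^*(\mathcal V\Gamma^{-1}G)$ is regular by \eqref{eq:meyer}. For scalar $G$ and $\varphi$, integrating $E[G\,\mathrm{tr}\{\nabla^2\varphi(Y_k)\Gamma\}]$ by parts gives
\[
E\{G\mathcal A\varphi(Y_k)\}=E\langle\nabla\varphi(Y_k),G\Upsilon-\mathcal V^TDG\rangle-E\langle\nabla^2\varphi(Y_k),G(\Gamma-\Id)\rangle .
\]
By \eqref{eq:ibp}, this equals $E\{G'\varphi(Y_k)\}$ for a regular $G'$ that does not depend on $\varphi$.

Start from $G=\chi(|\Gamma-\Id|)$ and repeat this $M$ times. We get $|E\{G\mathcal A^M\varphi(Y_k)\}|\le C\sup|\varphi|$. The lemma follows because
\[
(1-P_s)^Mf=(-1)^M\int_{[0,s]^M}\mathcal A^MP_{t_1+\cdots+t_M}f\,\mathrm dt,
\]
the left-hand side is bounded by $2^M$, and $\pr(G\ne1)\le C\epsilon^M$.
\end{proof}

\subsection{Expansion of the polynomial approximation}
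\begin{prop}\label{prop:poly}
Under \eqref{eq:C1}, $\|\law(Y_k)-Q_k\phi\|_\TV\le C\epsilon^{k+1}$.
\end{prop}

\begin{proof}
Let $c_r$ be the coefficients of $\mathcal D$ in Lemma~\ref{lem:smooth}, and let $Q=\sum_r\langle c_r,H_r\rangle$. Then $E\mathcal Df(Z)=\int fQ\phi$. Polynomials of degree at most $3k$ have $[f]_N=0$, so Lemma~\ref{lem:smooth} is exact for them. The terms of $Q$ with $r\le3k$ therefore add up to $Q_k$. The other terms have norm at most $C\epsilon^{k+1}$ in $L^2(\phi)$, by admissibility. It remains to compare $\law(Y_k)$ with $Q\phi$.

Let $f\in C_c^\infty(\R^d)$ with $|f|\le1$. Such functions determine the total variation norm. Put $s=\epsilon^{2/N}$, $M=(k+1)N$, $f_2=(1-P_s)^Mf$ and $f_1=f-f_2$. We have
\[
\nabla^rP_tf(y)=(e^{2t}-1)^{-r/2}E\big[f\{e^{-t}y+(1-e^{-2t})^{1/2}Z\}H_r(Z)\big],
\]
and the expectation has norm at most $(r!)^{1/2}$ by Bessel's inequality. Since $f_1$ is a linear combination of $P_sf,\ldots,P_{Ms}f$, we get $[f_1]_N\le C/\epsilon$. By Lemma~\ref{lem:smooth}, the error for $f_1$ is at most $C\epsilon^{3k}\le C\epsilon^{k+1}$. Lemma~\ref{lem:rough} gives $|Ef_2(Y_k)|\le C\epsilon^{k+1}$. Finally, $P_s$ is self-adjoint and $P_sH_r=e^{-rs}H_r$, so $|\int f_2Q\phi|\le Cs^M\le C\epsilon^{k+1}$.
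\end{proof}

\begin{lemma}\label{lem:explicit}
Under \eqref{eq:C1}, the norm of $Q_1-\bar Q_1$ in $L^2(\phi)$ is at most
\[
C\epsilon^2+C\Big\{\sum_i|\psi_{i,1}(u_i)|^2\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Call a tensor small if its norm has a bound of this type. The constant tensor $T=\nabla^2F_1$ satisfies $|T|\le C\epsilon$, and
\[
R_1=\psi_0(0)+\sum_{i,l}\xi_i\xi_la_{il},\qquad a_{il}=\tfrac12\{T[u_i,u_l]+\psi_{i,1}(u_l)+\psi_{l,1}(u_i)\}.
\]
The array $(a_{ii})_{i\le n}$ is small. Direct calculation gives $EY_1=\psi_0(0)+\sum_ia_{ii}=\kappa_1$ and
\begin{align*}
E(R_1\otimes S)&=\gamma\sum_ia_{ii}\otimes u_i,\\
E\{R_1\otimes H_2(S)\}&=2\sum_{i,l}a_{il}\otimes u_i\otimes u_l+(E\xi_1^4-3)\sum_ia_{ii}\otimes u_i^{\otimes2}.
\end{align*}
The two sums over a single index are small by \eqref{eq:U}. The tensors $ER_1^{\otimes2}$, $ER_1^{\otimes3}$ and $E(R_1^{\otimes2}\otimes S)$ are small by \eqref{eq:R}. For the last one we also use Bessel's inequality, the coordinates of $S$ being orthonormal.

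Now $H_r(S+R_1)$ is the symmetrization of $\sum_m\binom rmR_1^{\otimes m}\otimes H_{r-m}(S)$. Hence $EH_2(Y_1)$ is small, and $EH_3(Y_1)$ differs by a small tensor from the symmetrization of $\gamma V_3+6\sum_{i,l}a_{il}\otimes u_i\otimes u_l$. At $(v,v,v)$ this tensor takes the value
\[
\gamma\sum_i(u_i^Tv)^3+3v^TT[v,v]+6\sum_i(u_i^Tv)\,v^T\psi_{i,1}(v),
\]
which equals $\kappa_3[v,v,v]$ by \eqref{eq:psi}.
\end{proof}

\subsection{Perturbation of the weights}
\begin{lemma}\label{lem:shift}
Let $V$ be an $\R^{2n}$-valued functional, twice continuously differentiable in $g$, with $\|V\|_{2,4}\le C\eta$ and $\eta\le1$. Then $\|\law(g+V,\zeta)-\law(g,\zeta)\|_\TV\le C\eta$.
\end{lemma}

\begin{proof}
For $0\le t\le1$ put $G_t=\chi(|DV|)(\Id+tDV)^{-1}V$. Then $|G_t|+|DG_t|\le C(|V|+|DV|+|V||D^2V|)$, so $\|D^*G_t\|_2\le C\eta$ by \eqref{eq:meyer}. Conditionally on $\zeta$, for $f\in C_c^\infty(\R^{2n})$,
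\[
\frac{\mathrm d}{\mathrm dt}E\{\chi(|DV|)f(g+tV)\}=E\langle D\{f(g+tV)\},G_t\rangle=E\{f(g+tV)D^*G_t\}.
\]
Integrate over $t$, take the supremum over $|f|\le1$, and integrate over $\zeta$. The distance is at most $C\eta+2\,\pr(|DV|>1/4)\le C\eta$.
\end{proof}

We now suppose that $\psi_0,\ldots,\psi_n$ have been modified outside a closed neighbourhood $\mathcal N$ of $0$, so that they have compact support and two continuous derivatives on $\R^d$. This changes neither $Y_k$ nor $Q_k$, and $Y$ still refers to the original problem \eqref{eq:pb}. Put
\[
r_i=\psi_i-\sum_{j=0}^{k+1}\psi_{i,j}\quad(1\le i\le n),\qquad r_0=\psi_0-\sum_{j=0}^{k-1}\psi_{0,j}.
\]
Then $\Psi(y,w)=S-y+\sum_{j\le k}F_j(y)+\Delta(y)$, where
\begin{equation}\label{eq:Delta}
\Delta(y)=\sum_i\xi_i\psi_{i,k+1}(y)+\sum_iw_ir_i(y)+r_0(y).
\end{equation}
Let $\alpha$ be the probability that $\Psi(\cdot,w)$ has a zero in $\mathcal N$ other than $Y$.

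\begin{prop}\label{prop:general}
Suppose that \eqref{eq:C1} holds and that, for some $\eta\in[\epsilon^{k+1},1]$ and every $p$,
\begin{equation}\label{eq:C2}
\sum_i\|\psi_i(Y_k)-u_i\|_{2,p}^2\le C\epsilon^2,\qquad \|\Delta(Y_k)\|_{2,p}\le C\eta .
\end{equation}
Then $\|\law(Y)-Q_k\phi\|_\TV\le C\eta+2\,\pr(Y_k\notin\mathcal N)+2\alpha$.
\end{prop}

\begin{proof}
We first describe how to move a single weight. There are $s_0>0$, a function $b(g_i,\zeta_i)$ of mean one, and an $\R^2$-valued function $\sigma(g_i,\zeta_i,s)$ vanishing at $s=0$, such that
\[
\omega\{g_i+\sigma(g_i,\zeta_i,s),\zeta_i\}=w_i-sb(g_i,\zeta_i)\qquad(|s|\le s_0).
\]
Both functions are bounded, as is each of their derivatives in $g_i$ and $s$. For exponential weights, take $b$ smooth and supported in $1\le|g_i|\le2$, and $\sigma=g_i\{(1-2sb/|g_i|^2)^{1/2}-1\}$. In general, take $b=\iota_i\bar b(g_{i1})$ with $\bar b\in C_c^\infty(\R)$, and let $\sigma$ move $g_{i1}$ to $\Phi^{-1}\{\Phi(g_{i1})-sb/a_1\}$.

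Write $b_i=b(g_i,\zeta_i)$, and define
\[
e=\Psi(Y_k,w),\qquad \Xi=\sum_ib_i\psi_i(Y_k)u_i^T .
\]
By \eqref{eq:R} and \eqref{eq:C2}, $\|e\|_{2,p}\le C\eta$. Also
\[
\Xi-\Id=\sum_i(b_i-1)u_iu_i^T+\sum_ib_i\{\psi_i(Y_k)-u_i\}u_i^T .
\]
Lemma~\ref{lem:forms} bounds the first sum. For the second we use $\|U_1\|_\op=1$, Minkowski's inequality and \eqref{eq:C2}. Together these give $\|\Xi-\Id\|_{2,p}\le C\epsilon$. Hence the vector
\[
z=\chi(|\Xi-\Id|)\,\chi(|e|/s_0)\,\Xi^{-1}e
\]
satisfies $|z|\le s_0$ and $\|z\|_{2,p}\le C\eta$. Since $|u_i|\le1$, we may define $V$ by its blocks $\sigma(g_i,\zeta_i,u_i^Tz)$, $1\le i\le n$. The weights generated by $(g+V,\zeta)$ are $w_i'=w_i-b_iu_i^Tz$.

The function $\sigma$ and its derivatives in $g_i$ are bounded by $C|s|$, and the map $z\mapsto(u_i^Tz)_{i\le n}$ is an isometry. Therefore
\[
|V|+|DV|+|D^2V|\le C(|z|+|Dz|+|Dz|^2+|D^2z|).
\]
Lemma~\ref{lem:shift} now gives $\|\law(w')-\law(w)\|_\TV\le C\eta$.

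Keep $Y_k=Y_k(w)$. As $\Psi$ is affine in the weights, $\Psi(Y_k,w')=e-\Xi z$. This is zero when both cut-offs equal one, and by Markov's inequality that fails with probability at most $C\epsilon^{k+1}+C\eta$. The probability that $\Psi(\cdot,w')$ has a zero in $\mathcal N$ other than $Y(w')$ is at most $\alpha+C\eta$. Thus
\[
\pr\{Y(w')\ne Y_k\}\le C\eta+\pr(Y_k\notin\mathcal N)+\alpha .
\]
The distributions of $Y(w')$ and $Y(w)$ differ by at most $C\eta$, so Proposition~\ref{prop:poly} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
Assumptions \ref{a:id} and \ref{a:smooth} imply that $\hat\theta$ is consistent. By the uniform law of large numbers, $I_n\to I(\theta^*)$ and $J_n\to J(\theta^*)$ in probability.

\subsection{Location of the maximizer}
\begin{lemma}\label{lem:location}
For small enough $\delta>0$ and every $A>0$, the probability that $L_w$ has a stationary point other than $\tilde\theta$ within distance $\delta$ of $\theta^*$ is $O_P(n^{-A})$.
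\end{lemma}

\begin{proof}
Call an event rare if its conditional probability is $O_P(n^{-A})$ for every $A$. If $E^*|v(x_1)|^a<\infty$ with $1<a\le2$, Lemma~\ref{lem:forms} gives, for every $p$,
\[
\Big\|\frac1n\sum_i\xi_iv(x_i)\Big\|_p\le\frac Cn\Big\{\sum_i|v(x_i)|^a\Big\}^{1/a}=O_P(n^{1/a-1}).
\]
So a deviation of fixed size between $n^{-1}\sum_iw_iv(x_i)$ and $E^*v(x_1)$ is rare. Apply this to $\nabla^2\ell(\cdot,\theta^*)$ and to $\sup_{|\theta-\theta^*|\le\delta}|\nabla^2\ell(\cdot,\theta)-\nabla^2\ell(\cdot,\theta^*)|$. The latter is at most $2G_2$, and its mean tends to zero with $\delta$. For small $\delta$, it follows that outside a rare event $L_w$ is strictly concave on the ball of radius $\delta$ around $\theta^*$.

It remains to show that $L_w(\theta)<L_w(\theta^*)$ outside this ball, except on a rare event. After subtracting a constant we may assume $\ell\le0$. Put $\bar\ell=-E^*\ell_1(\theta^*)$. Call a block of $m$ observations good if the sum of $\ell_i(\theta)$ over the block is at most $-m(\bar\ell+3c)$ whenever $|\theta-\theta^*|\ge\delta$. By Assumption~\ref{a:id} and the law of large numbers, there is $c>0$ for which the probability that a block is good tends to one as $m\to\infty$.

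Choose $t\in(0,1)$ with $(1-t)^3(\bar\ell+3c)\ge\bar\ell+2c$, and fix $m$ so that this probability is at least $1-t$. Round each $w_i$ down to $\underline w_i$ in a fixed finite subset of $[0,\infty)$, chosen so that $E\underline w_i\ge1-t$. Divide the indices sharing each value of $\underline w_i$ into blocks of size $m$, leaving out a bounded number of indices. Given the weights, the blocks are good independently. We apply Hoeffding's inequality first to the data and then to the weights. It shows that the sum of $\underline w_i$ over the good blocks is at least $(1-t)^3n$, except on an event of exponentially small joint probability. That event is rare by Markov's inequality. Outside it,
\[
\sum_iw_i\ell_i(\theta)\le\sum_i\underline w_i\ell_i(\theta)\le-n(\bar\ell+2c)\qquad(|\theta-\theta^*|\ge\delta).
\]
By Assumption~\ref{a:lik} and the first paragraph, $\sum_iw_i\ell_i(\theta^*)\ge-n(\bar\ell+c)$ outside a rare event. The penalty reduces this gap of $cn$ by at most $O_P(1)$.
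\end{proof}

\subsection{Taylor expansion}
Multiply $\nabla\ell_i$ and $\nabla\rho$ by a fixed smooth function with compact support in $B$, equal to one within distance $\delta$ of $\theta^*$. Take $\mathcal N=\{y:|\theta(y)-\theta^*|\le\delta\}$ and $\epsilon=n^{-1/2}$. It suffices to argue on events of arbitrarily high probability on which $|\hat\theta-\theta^*|\le\delta/2$ and finitely many $O_P(1)$ quantities are bounded by constants. These are $I_n^{\pm1}$, $J_n^{-1}$, the empirical versions of the moments in Assumption~\ref{a:smooth}, and the derivatives in Assumption~\ref{a:pen}. After replacing $G_r$ by $G_1+\cdots+G_r$, we have
\[
\sup|\nabla^j\psi_i|\le Cn^{-(j+1)/2}G_{j+1}(x_i),\qquad \sup|\nabla^j\psi_0|\le Cn^{-(j+1)/2}\qquad(0\le j\le k+1).
\]
Hence $\sum_i|u_i|^4\le C/n$, and for $j\le k$ the coefficients of $F_j$ have $L^2$ norm at most $Cn^{-j/2}$. With Lemma~\ref{lem:forms}, this proves \eqref{eq:C1}. Consequently $\|Y_k\|_{2,p}\le C$ and $\pr(Y_k\notin\mathcal N)\le C\epsilon^{k+1}$. Moreover,
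\[
\|\psi_i(Y_k)-u_i\|_{2,p}\le C\{n^{-1}G_2(x_i)+n^{-3/2}G_3(x_i)\},
\]
which gives the first part of \eqref{eq:C2}.

We turn to \eqref{eq:Delta}, evaluated at $Y_k$ and measured in $\|\cdot\|_{2,p}$. The first sum is at most $Cn^{-(k+2)/2}\{\sum_iG_{k+2}(x_i)^2\}^{1/2}$ by Lemma~\ref{lem:forms}, and the last term is at most $C\epsilon^{k+1}$. Let $m_i$ be the modulus of continuity, in $\theta$, of the derivative of order $k+1$ of the modified $\nabla\ell_i$. Since $m_i\le CG_{k+2}(x_i)$, we have $m_i(t)\le m_i(n^{-1/4})+Cn^{1/4}tG_{k+2}(x_i)$. Taylor's theorem therefore gives, for $a\le2$,
\[
|\nabla^ar_i(y)|\le Cn^{-(k+2)/2}\{m_i(n^{-1/4})+n^{-1/4}G_{k+2}(x_i)\}(1+|y|)^{k+2}.
\]
The second part of \eqref{eq:C2} thus holds with
\[
\eta=n^{-k/2}\Big[n^{-1/4}+\frac1n\Big\{\sum_iG_{k+2}(x_i)^2\Big\}^{1/2}+\frac1n\sum_im_i(n^{-1/4})\Big].
\]
Integrability implies $\max_iG_{k+2}(x_i)=o_P(n)$, and $E^*m_1(n^{-1/4})\to0$ by dominated convergence. So $\eta=o_P(n^{-k/2})$. Proposition~\ref{prop:general} and Lemma~\ref{lem:location} prove the first claim. The second follows from Lemma~\ref{lem:explicit}, because
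\[
\sum_i|\psi_{i,1}(u_i)|^2\le\max_i|u_i|^2\sum_i|\nabla\psi_i(0)|^2\le Cn^{-3/2}.
\]
This completes the proof. \qed

\section{Proofs of the results in growing dimension}
\subsection{Proof of Theorem \ref{thm:growing}}\label{app:growing}
We check the conditions of Proposition~\ref{prop:general} with $\epsilon=d/n^{1/2}$ and $\eta=\epsilon^{k+1}$. Define
\begin{gather*}
A_i=M_i(nI_n)^{-1/2}X_i,\qquad B_i=n^{-1/2}I_n^{1/2}J_n^{-1}X_i,\qquad h_i=n^{-1/2}M_i|X_i|,\\
s_i(z)=M_i^{-1}\chi(\Lambda|z|)\nabla\lambda_i(X_i^T\hat\theta+z).
\end{gather*}
We use the modified functions $\psi_i(y)=A_is_i(B_i^Ty)$, and multiply $\nabla\rho$ by $\chi(\Lambda|\theta-\hat\theta|)$. They agree with \eqref{eq:psi} on the set $\mathcal N$ of those $y$ for which $\theta(y)$ lies in \eqref{eq:region}, so $\alpha=\alpha_n$. The functions $s_i$ and their first $k+2$ derivatives are bounded by $C$.

Assumption~\ref{a:design} implies $I_n\preceq\Lambda\Id$, so $|A_i|+|B_i|+|u_i|\le Ch_i$. By H\"older's inequality,
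\begin{equation}\label{eq:h}
\sum_ih_i^{2j+2}\le Cd^{j+1}/n^j\le C\epsilon^{2j}\qquad(1\le j\le k+1).
\end{equation}
This gives $h_i\le C$ and the first part of \eqref{eq:C1}. We also have $\sum_iA_iA_i^T\preceq\Lambda^2\Id$, so $|\sum_iA_iG_i|^2\le\Lambda^2\sum_i|G_i|^2$ for any tensors $G_i$ whose first index ranges over $1,\ldots,q$. For random $G_i$, Minkowski's inequality then yields
\begin{equation}\label{eq:bessel}
\Big\|\sum_iA_iG_i\Big\|_{m,p}^2\le C\sum_i\|G_i\|_{m,p}^2 .
\end{equation}

\subsubsection*{Polynomial terms}
Fix $m$ and write $\nabla^m\psi_{i,j}(y)=A_iT_{ij}(y)$. Here $T_{ij}$ vanishes if $m>j$. Otherwise it is a homogeneous polynomial of degree $j-m$ in $B_i^Ty$, with coefficients of norm at most $Ch_i^m$. Since $\|B_i^TS\|_2=|B_i|$, Lemma~\ref{lem:forms} gives $\|T_{ij}(S)\|_p\le Ch_i^j$. By \eqref{eq:bessel} and \eqref{eq:h},
\[
\Big\|\sum_i\nabla^m\psi_{i,j+1}(S)\Big\|_2\le C\epsilon^j\qquad(1\le j\le k).
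\]
We next show that
\begin{equation}\label{eq:random}
\Big\|\sum_i\xi_i\nabla^m\psi_{i,j}(S)\Big\|_2\le C\epsilon^j\qquad(1\le j\le k+1).
\end{equation}
Let $S^{(i)}=S-\xi_iu_i$. Since $|B_i^Tu_i|\le Ch_i^2$, we have $\|T_{ij}(S)-T_{ij}(S^{(i)})\|_p\le Ch_i^{j+1}$. By \eqref{eq:bessel} and \eqref{eq:h}, replacing $S$ by $S^{(i)}$ in the $i$th summand changes the sum by at most $C\epsilon^j$ in $L^2$.

Now expand $\xi_iA_iT_{ij}(S^{(i)})$ in products of orthonormal polynomials of the weights. Every product that occurs involves the index $i$ and at most $j+1$ indices in all. Each product thus occurs for at most $j+1$ values of $i$, and the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_i\xi_iA_iT_{ij}(S^{(i)})\Big\|_2^2\le(j+1)\sum_i\|A_iT_{ij}(S^{(i)})\|_2^2\le C\sum_ih_i^{2j+2}.
\]
This proves \eqref{eq:random}.

The derivatives of $\chi(\Lambda|\theta-\hat\theta|)$ have operator norms bounded independently of $d$. So Assumption~\ref{a:pen2} gives
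\begin{equation}\label{eq:prior}
\sup_y\|\nabla^j\psi_0(y)\|_\op\le C\epsilon^{j+1}d^{-j/2}\qquad(0\le j\le k+1).
\end{equation}
A vector-valued $m$-linear map $T$ on $\R^d$ satisfies $|T|\le d^{m/2}\|T\|_\op$, and $\|S\|_p\le Cd^{1/2}$. Hence $\|\nabla^m\psi_{0,j-1}(S)\|_2\le C\epsilon^j$. We have bounded all three parts of $F_j$, which proves \eqref{eq:C1}.

\subsubsection*{Remainders}
By \eqref{eq:R} and Lemma~\ref{lem:forms}, $\|B_i^TY_k\|_{2,p}\le Ch_i$ and $\|Y_k\|_{2,p}\le Cd^{1/2}$. Thus $\|\psi_i(Y_k)-u_i\|_{2,p}\le Ch_i^2$, and the first part of \eqref{eq:C2} follows from \eqref{eq:h}.

We bound the three terms of \eqref{eq:Delta} at $Y_k$ in the norm $\|\cdot\|_{2,p}$. The first is a polynomial. Expanding it around $S$, and using \eqref{eq:random} with $j=k+1$ and Lemma~\ref{lem:forms}, gives the bound $C\epsilon^{k+1}$.

For the second, $r_i(y)=A_i\bar r_i(B_i^Ty)$, where $|\nabla^a\bar r_i(z)|\le C|z|^{k+2-a}$ for $a\le2$. So $\|w_i\bar r_i(B_i^TY_k)\|_{2,p}\le Ch_i^{k+2}$, and \eqref{eq:bessel} and \eqref{eq:h} give the bound $C\epsilon^{k+1}$.

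For the third, put $\bar r_0(z)=r_0(d^{1/2}z)$. By \eqref{eq:prior}, $\|\nabla^a\bar r_0(z)\|_\op\le C\epsilon^{k+1}(1+|z|)^k$ for $a\le2$. The chain rule at $z=d^{-1/2}Y_k$ again gives the bound $C\epsilon^{k+1}$. This proves \eqref{eq:C2}.

Finally, Markov's inequality gives
\[
\pr(Y_k\notin\mathcal N)\le C\sum_ih_i^{2k+4}+C(d/n)^{k+1}\le C\epsilon^{k+1}.
\]
Proposition~\ref{prop:general} now yields \eqref{eq:main} with $2\alpha_n$ added. Lemma~\ref{lem:explicit} allows us to replace $Q_1$ by $\bar Q_1$, because $\sum_i|\psi_{i,1}(u_i)|^2\le C\sum_ih_i^6\le C\epsilon^4$.

Since $J_n$ is invertible, the columns of the $X_i$ span $\R^d$. Under the concavity conditions, $L_w$ is therefore strictly concave whenever all the weights are positive. Any stationary point is then its unique maximizer, so $\alpha_n=0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Here $\epsilon^2=d^2/n=d/m$. The objective separates over the groups. Hence the coordinates of $Y$ are independent, and each is the variable obtained from its own group in a model with one parameter and $m$ observations. The same holds for the coordinates $Y_{k+1,a}$ of $Y_{k+1}$. Applying Lemma~\ref{lem:explicit} and \eqref{eq:R} to group $a$ alone gives
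\[
EH_3(Y_{k+1,a})=-\frac{1-2p_a}{\{mp_a(1-p_a)\}^{1/2}}+O(m^{-1}),
\]
where $H_3$ is now the univariate Hermite polynomial. For $m\ge m_0$ the absolute value is at least $cm^{-1/2}$.

For each set $\mathcal S$ of $k+1$ groups, let $H_{\mathcal S}(y)=\prod_{a\in\mathcal S}\{H_3(y_a)/6^{1/2}\}$. These polynomials are orthonormal in $L^2(\phi)$, and they are orthogonal to every polynomial $P$ of degree at most $3k+2$. By \eqref{eq:Q}, $\int H_{\mathcal S}Q_{k+1}\phi=EH_{\mathcal S}(Y_{k+1})$. Independence and Bessel's inequality give
\[
\int(Q_{k+1}-P)^2\phi\ge\binom d{k+1}\Big(\frac{c^2}{6m}\Big)^{k+1}\ge c'\epsilon^{2k+2}.
\]
For a polynomial of degree at most $r$, Gaussian hypercontractivity bounds the $L^4(\phi)$ norm by $3^{r/2}$ times the $L^2(\phi)$ norm. By H\"older's inequality, the $L^2(\phi)$ norm is then at most $3^r$ times the $L^1(\phi)$ norm. For $\epsilon\le1$, Theorem~\ref{thm:growing} with $k+1$ in place of $k$ therefore gives
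\[
\|\law(Y)-P\phi\|_\TV\ge\int|Q_{k+1}-P|\phi-C\epsilon^{k+2}\ge c''\epsilon^{k+1}-C\epsilon^{k+2}.
\]
This proves the theorem when $d/m\le c_0$, for a small constant $c_0$.

If $d/m>c_0$, project onto the first $d'=\lfloor c_0m\rfloor$ coordinates. After increasing $m_0$ we have $d'\ge\max(k+1,c_0m/2)$. Projection does not increase the total variation norm. It maps $\law(Y)$ to the corresponding distribution for $d'$ groups, and it maps $P\phi$ to the normal density times a polynomial of no larger degree. The case already proved then gives a lower bound that is a positive constant. \qed

\end{document}
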